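# Exact minimax rates for multiplicative deconvolution with strongly mixing signal and errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the invariant density $f_X$ at a point from observations $Y_j=X_jU_j$, where $(X_j)$ and $(U_j)$ are independent strongly mixing stationary processes. Trong, Ha and Hung obtained the rate for independent data when both sequences of mixing coefficients are $O(k^{-2-\delta})$. We determine the minimax risk as a function of the two sequences, with and without a bound on the joint densities. One estimator, which does not use the mixing rates, attains it in every regime. This gives necessary and sufficient conditions for the independent-data rate. The conditions are asymmetric: under multiplicative censoring the errors need the rate $k^{-2}$, while the coefficients of the signal need not be summable. For bounded signal densities, we prove asymptotic normality when the coefficients of the errors are merely summable.

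## 1. Introduction

Let $(X_j)_{j\in\mathbb Z}$ and $(U_j)_{j\in\mathbb Z}$ be independent, positive, strictly stationary processes, and suppose that we observe
$$Y_j=X_jU_j,\qquad j=1,\dots,n.\tag{1.1}$$
The density $g$ of $U_j$ is known, and its Mellin transform decays like $|p|^{-\kappa}$ for some $\kappa>0$. The aim is to estimate the density $f_X$ of $X_j$ at a point $x>0$ near which it has Hölder smoothness $s$.

With uniform errors, (1.1) is the multiplicative censoring model of Vardi [2]. For independent data, Belomestny and Goldenshluger [3] identified the minimax mean square error
$$r_n=n^{-2s/(1+2s+2\kappa)}.$$
Their lower bound requires $\kappa>1/2$. Brenner Miguel et al. [4] studied general linear functionals, and Johannes and Siebel [5] allowed an unknown error law.

Dependent signals with independent errors appear in [6, 7]. For additive errors, Masry [8] and Comte et al. [9] gave mixing conditions under which the independent-data results persist, and Kulik [10] treated linear processes. El Ghini and El Machkouri [11] proved asymptotic normality under $\sum k\alpha(k)<\infty$ and a bound on conditional densities.

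The closest work is that of Trong, Ha and Hung [1], where both processes are dependent. They obtain the rate $r_n$ and asymptotic normality when both sequences of mixing coefficients are $O(k^{-2-\delta})$ and the pairs $(Y_j,Y_k)$ have bounded densities. Their lower bound is the one for independent data. It therefore does not show which assumptions are needed, or what the risk is when they fail.

This paper answers both questions.

* Theorems 4.2 and 4.3 give matching risk bounds for every $\kappa>0$. The signal may mix at any rate, and the errors at any rate dominated by some negative power of $k$.
* Corollary 4.4 characterizes the mixing rates that preserve $r_n$. It also shows that, without a bound on the joint densities, $r_n$ requires $m$-dependent errors.
* If $yf_X(y)$ is bounded, summable error coefficients cost nothing, and no joint density is needed. Theorem 4.1 gives asymptotic normality in this setting.

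The main difficulty is the lower bound for dependent errors. The two hypotheses must have different signal densities and exactly the same error marginal, and each must keep the two processes independent. We arrange this by convolving the errors, on rare long intervals, with the signal law of the opposite hypothesis.

Several tools are borrowed. Martingale blocking and the dependent Lindeberg method follow Rio [12]. Clipping coefficients is projection onto a hyperrectangle, a parameter set studied in [13]. Medians over blocks of mixing data are used in [14, 15]. Lemma 6.1 applies a Hilbert space covariance inequality of the type due to Dehling and Philipp [16]. The random intervals are a discrete form of the infinite-server model of Cox [17].

Section 2 defines the estimators and the models. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 contains the proofs.

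## 2. Construction of the estimators

### 2.1. Mellin transform

Write $g^{mt}(p)=\int_0^\infty y^{ip}g(y)\,dy$ and $K^{ft}(p)=\int e^{ipt}K(t)\,dt$. Put
$$\xi_j=\ln(X_j/x),\qquad \varepsilon_j=\ln U_j,\qquad Z_j=\xi_j+\varepsilon_j.$$
The densities of $\xi_j$ and $\varepsilon_j$ are $f(t)=xe^tf_X(xe^t)$ and $\gamma(t)=e^tg(e^t)$. Thus $f(0)=xf_X(x)$ and $\gamma^{ft}=g^{mt}$. The symbol $*$ denotes additive convolution.

### 2.2. The estimators

The kernel estimator of [1, 3], with bandwidth $h\in(0,1]$, is
$$\widehat f_h(x)=\frac1{xnh^{1+\kappa}}\sum_{j=1}^nw_h(Z_j),\qquad w_h(z)=\frac1{2\pi}\int e^{ipz/h}\frac{h^\kappa K^{ft}(p)}{g^{mt}(p/h)}\,dp.\tag{2.1}$$
For an even kernel, Fourier inversion gives
$$\mathbb E\,w_h(t+\varepsilon_0)=h^\kappa K(t/h).\tag{2.2}$$

Let $\widehat d_0=\widehat f_1(x)$ and $\widehat d_j=\widehat f_{2^{-j}}(x)-\widehat f_{2^{1-j}}(x)$ for $j\ge1$. With the constant $A_0$ of Theorem 3.1, set
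$$\bar f=\sum_{j=0}^{\lceil\log_2n\rceil}\max\big\{-A_02^{-js},\ \min(\widehat d_j,A_02^{-js})\big\}.$$
Compute $\bar f$ separately on nine consecutive subsamples of length $m=\lfloor n/9\rfloor$. Our estimator $\widetilde f_n(x)$ is the median of the nine values.

### 2.3. Assumptions

**Assumption A.** The function $K^{ft}$ is real, even and infinitely differentiable. It equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Assumption B.**

* $(B_1)$ $|g^{mt}(p)|\ge C^{-1}(1+|p|)^{-\kappa}$ for all $p$.
* $(B_2)$ $|(g^{mt})^{(j)}(p)|\le C_j(1+|p|)^{-\kappa-j}$ for all $p$ and all $j\ge0$.
* $(B_3)$ $g$ is positive on $(0,1)$ or on $(1,\infty)$.

Under $(B_2)$, the Fourier transform of $t\gamma(t)$ is integrable. Hence $\gamma$ has a version that is continuous off $0$ and satisfies
$$\gamma(t)\le C/|t|.\tag{2.3}$$
Condition $(B_3)$ refers to this version.

**Remark 2.1.** Assumption B holds for every Beta$(a,\kappa)$ law, including the uniform law on $(0,1)$. Indeed, $g^{mt}(p)$ is then proportional to $\Gamma(a+ip)/\Gamma(a+\kappa+ip)$, and Stirling's formula and Cauchy's estimates apply. It also holds for Pareto laws on $(1,\infty)$. Condition $(B_2)$ is stronger than the derivative condition in [1]; Remark 4.6 explains when it can be dropped. Condition $(B_3)$ is used only for lower bounds.

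Fix $r>1$ and $A,s,M>0$, and let $l$ be the largest integer smaller than $s$. As in [1, 3], $\mathcal F=\mathcal F_{x,r}(A,s)$ is the class of densities that satisfy, on $[x/r,rx]$,
$$\max_{1\le k\le l}|f_X^{(k)}|\le A,\qquad |f_X^{(l)}(y)-f_X^{(l)}(y')|\le A|y-y'|^{s-l}.$$
The coefficient $\alpha_X(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X_j,j\le0)$ and $E'\in\sigma(X_j,j\ge k)$. The coefficient $\alpha_U(k)$ is defined likewise.

Let $(a_k)_{k\ge1}$ and $(b_k)_{k\ge1}$ be nonincreasing sequences tending to zero. We consider three models.

* $\mathcal P_1$ consists of all pairs of processes in (1.1) with $f_X\in\mathcal F$, $\alpha_X(k)\le a_k$ and $\alpha_U(k)\le b_k$.
* $\mathcal P_2$ is the part of $\mathcal P_1$ in which every pair $(Y_0,Y_k)$, $k\ge1$, has a density bounded by $M$ on $[x/r,rx]^2$. This is the setting of [1], with the bound required only locally.
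* $\mathcal P_3$ is the part of $\mathcal P_1$ in which $\sup_yyf_X(y)\le M$. We consider it only when $\sum b_k<\infty$.

The minimax risk is
$$R_n(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E|\widehat f-f_X(x)|^2.$$
Constants $C$ may change from line to line. They do not depend on $n$, on the bandwidth, or on the member of the model.

## 3. Preliminary results

Put $\sigma=s+\kappa$ and $\beta=\min(\kappa,1/2)$. Attach a triple $(c,\nu,\mu)$ to each process:

| process | $c_k$ | $\nu$ | $\mu$ in $\mathcal P_1$ and $\mathcal P_3$ | $\mu$ in $\mathcal P_2$ |
|---|---|---|---|---|
| $X$ | $a_k$ | $s+1$ | $1$ | $2-2\beta$ |
| $U$ | $b_k$ | $\sigma+1$ | $1$ | $2$ |

In every case,
$$2s+2\beta\le2\nu-\mu\le2\sigma+1,\qquad\text{and}\qquad 2\nu-\mu=2\sigma\ \text{ if }\nu<\mu.\tag{3.1}$$
Define $N_X(h)$ and $N_U(h)$ by inserting the corresponding triple in
$$h^{-2\nu}\sum_{k\ge1:\ c_k\ge h^{\omega}}\min(h^\mu,c_k),\qquad \omega=\min(\nu,2\nu-\mu).\tag{3.2}$$
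In $\mathcal P_3$, set $N_U=0$ instead. Finally, let
$$N(h)=h^{-2\sigma-1}+N_X(h)+N_U(h),\qquad h_n=\inf\{h\in(0,1]:N(h)\le n\}.$$
One may read $N(h)$ as the sample size needed for accuracy $h^s$. It is finite, and (3.1) gives
$$N(h/u)\ge u^{2s}N(h),\qquad u\ge1.\tag{3.3}$$
Also $h_n\to0$ and $h_n\ge n^{-1/(2\sigma+1)}$.

The first result is the usual bias bound; compare [3].

**Theorem 3.1.** *Under Assumption A and $(B_1)$, we have $|\mathbb E\widehat f_h(x)-f_X(x)|\le Ch^s$ uniformly over $\mathcal F$. Moreover, $|\mathbb E\widehat d_j|\le A_02^{-js}$ for all $j\ge0$, where $A_0$ depends only on $x,r,A,s,K$.*

The second controls the contribution of the errors when the signal density is bounded.

**Theorem 3.2.** *Under Assumption A and $(B_1)$, if $\sup_yyf_X(y)\le M$, then*
$$\mathbb E\operatorname{Var}\big(\widehat f_h(x)\mid (X_j)_{j\in\mathbb Z}\big)\le\frac C{nh^{1+2\kappa}}\Big(1+\sum_{1\le k<n}\alpha_U(k)\Big).$$

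Under slow mixing, rare events can inflate the variance. We therefore work with first absolute moments.

**Theorem 3.3.** *Let Assumption A and $(B_1)$ hold. For $\mathcal P_1$ and $\mathcal P_2$, assume also $(B_2)$. Compute $\widehat d_j$ from $m$ consecutive observations. If $N(h_*)\le10m$ and $h=2^{-j}\ge h_*$, then*
$$\mathbb E|\widehat d_j-\mathbb E\widehat d_j|\le Ch_*^s(h_*/h)^\beta.$$

## 4. Main results

### 4.1. Asymptotic normality

**Theorem 4.1.** *Let Assumption A and $(B_1)$ hold. Suppose that $yf_X(y)$ is bounded, $\alpha_X(k)\to0$ and $\sum\alpha_U(k)<\infty$. Let $h\to0$ and $nh\to\infty$. Assume that some positive integers $q_n$ satisfy*
$$h^{2\kappa-1}\Big\{\sum_{1\le k<q_n}\min(h,\alpha_X(k))+n\alpha_X(q_n)^2\Big\}\to0.\tag{4.1}$$
*Put $V_j=w_h(Z_j)-h^\kappa K(\xi_j/h)$ and $v_n=x^{-2}h^{-1}\sum_{k\in\mathbb Z}\mathbb EV_0V_k$. Then $(v_n)$ is nonnegative and bounded, and for every real $t$,*
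$$\mathbb E\exp\Big(it\sqrt{nh^{1+2\kappa}}\,\big(\widehat f_h(x)-\mathbb E\widehat f_h(x)\big)\Big)-e^{-t^2v_n/2}\to0.$$
*If every pair $(Y_0,Y_k)$, $k\ge1$, has a locally bounded density, then $v_n=x^{-2}h^{-1}\mathbb Ew_h(Z_0)^2+o(1)$. If $(B_2)$ holds as well, then*
$$v_n=\frac{f_Y(x)}{2\pi x}\int\Big|\frac{h^\kappa K^{ft}(p)}{g^{mt}(p/h)}\Big|^2dp+o(1).\tag{4.2}$$

Formula (4.2) is the variance expression of [1]. If $\liminf v_n>0$, the statistic divided by $\sqrt{v_n}$ converges in law to $\mathcal N(0,1)$.

Suppose that $f_X\in\mathcal F$ and $nh^{1+2\sigma}\to0$. By Theorem 3.1, we may then centre at $f_X(x)$. If also $\kappa>1/2$, condition (4.1) holds as soon as $\alpha_X(k)=O(k^{-\theta})$ with $\theta=(s+1)/(s+2\kappa)<1$. Indeed, for $q_n=\lceil n^{1/(1+\theta)}\rceil$, its left side is $O\big((nh^{1+2\sigma})^{(2\kappa-1)/(1+2\sigma)}\big)$.

### 4.2. Bounds on the risk

In the next two theorems, $\mathcal P$ is any of the three models.

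**Theorem 4.2.** *Let Assumption A and $(B_1)$ hold. For $\mathcal P_1$ and $\mathcal P_2$, assume also $(B_2)$. For all large $n$,*
$$\sup_{\mathcal P}\mathbb E|\widetilde f_n(x)-f_X(x)|^2\le C\big(h_n^{2s}+a_{\lfloor n/9\rfloor}+b_{\lfloor n/9\rfloor}\big).$$

**Theorem 4.3.** *Let Assumption B hold, and let $b_k=O(k^{-\theta})$ for some $\theta>0$. For all large $n$,*
$$R_n(\mathcal P)\ge C^{-1}\big(h_n^{2s}+a_{2n}+b_{2n}\big).$$
*The bound by the last two terms needs no condition on the decay of $(b_k)$.*

The two bounds agree up to constant factors in the risk and in the sample size. The estimator $\widetilde f_n$ does not depend on $(a_k)$, $(b_k)$, $M$ or the choice of model.

**Corollary 4.4.** *Let Assumption B hold. Consider the following condition on the signal:*
$$\begin{cases}a_k=O(k^{-\theta^*}),\quad\theta^*=\max\Big\{\dfrac{s+1}{s+2\kappa},\dfrac{2s}{1+2s+2\kappa}\Big\},&\kappa>1/2,\\[2mm] \sup_{0<h\le1}\sum_{k:\,a_k\ge h^{s+1}}\min(h,a_k)<\infty,&\kappa=1/2,\\[1mm] a_k=O(k^{-2\min(1-\kappa,\,s+\kappa)}),&\kappa<1/2.\end{cases}\tag{4.3}$$

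1. *$R_n(\mathcal P_2)=O(r_n)$ if and only if (4.3) holds and $b_k=O(k^{-2\min(1,s+\kappa)})$.*
2. *$R_n(\mathcal P_1)=O(r_n)$ only if $b_k=0$ for all large $k$.*
3. *If $\kappa\ge1/2$ and $\sum b_k<\infty$, then $R_n(\mathcal P_3)=O(r_n)$ if and only if (4.3) holds.*

**Corollary 4.5.** *Let Assumption B hold, with $a_k\asymp k^{-\theta_X}$ and $b_k\asymp k^{-\theta_U}$. Define $\zeta_X$ and $\zeta_U$ from the corresponding $(\theta,\nu,\mu)$ by*
$$\zeta=\begin{cases}(2\nu-\mu)(1+1/\theta),&\nu\le\mu,\\ 2\nu-\mu+\mu/\theta,&\nu>\mu,\ \theta\ge1,\\ \nu(1+1/\theta),&\nu>\mu,\ \theta<1.\end{cases}$$
*Then, for $\mathcal P=\mathcal P_1$ or $\mathcal P_2$,*
$$R_n(\mathcal P)\asymp r_n+n^{-2s/\zeta_X}+n^{-2s/\zeta_U}+n^{-\min(\theta_X,\theta_U)}.$$
*If a process has $\theta=1$ and $\nu>\mu$, its term $n^{-2s/\zeta}$ is replaced by $(n/\ln n)^{-2s/\zeta}$.*

**Remark 4.6.** The upper bound uses $(B_2)$ only through the moment bounds (6.5). In $\mathcal P_2$, these also hold if $\|w_h\|_1\le Ch$ and the density of $Z_0$ and those of the pairs $(Z_0,Z_k)$ are uniformly bounded. These are the properties used in the variance calculation of [1], so Theorem 4.2 covers that situation too. For bounded $g$ and large $M$, Theorem 4.3 remains true when the bound in $\mathcal P_2$ is imposed on all of $\mathbb R_+^2$; see the end of Section 6.5.

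## 5. Examples

### 5.1. Multiplicative censoring

Let $U_j$ be uniform on $(0,1)$, so that $\kappa=1$, and take $s=2$. Then $r_n=n^{-4/7}$. By Corollary 4.5, $R_n(\mathcal P_2)$ has the order of the larger of the two applicable entries below.

| signal exponent | rate | error exponent | rate |
|---|---|---|---|
| $\theta_X\ge3/4$ | $n^{-4/7}$ | $\theta_U\ge2$ | $n^{-4/7}$ |
| $1/3\le\theta_X<3/4$ | $n^{-4\theta_X/(3+3\theta_X)}$ | $1<\theta_U<2$ | $n^{-2\theta_U/(1+3\theta_U)}$ |
| $\theta_X<1/3$ | $n^{-\theta_X}$ | $\theta_U=1$ | $(\ln n/n)^{1/2}$ |
| | | $\theta_U<1$ | $n^{-\theta_U/(1+\theta_U)}$ |

The result of [1] covers the region $\theta_X>2$, $\theta_U>2$.

### 5.2. Geometric mixing and $m$-dependence

Let Assumption B hold, and let $a_k\asymp b_k\asymp\varrho^k$ with $0<\varrho<1$. In $\mathcal P_1$ we have $N(h)\asymp h^{-2\sigma-1}\ln(1/h)$, so
$$R_n(\mathcal P_1)\asymp(\ln n/n)^{2s/(1+2s+2\kappa)}.$$
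Thus even geometrically mixing errors cost a logarithm. The loss disappears if the errors are $m$-dependent, and it disappears in $\mathcal P_2$ and $\mathcal P_3$.

## 6. Proofs

Put $I=[-\ln r,\ln r]$. For variables $W,W'$ measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, we use [18, Appendix III]
$$|\operatorname{Cov}(W,W')|\le\|W\|_\infty\min\{4\alpha\|W'\|_\infty,\ 6\alpha^{1/2}\|W'\|_2\}.\tag{6.1}$$

For $j\ge1$, $\widehat d_j$ has the form (2.1) with $h=2^{-j}$ and with $K$ replaced by the kernel $L$ given by $L^{ft}(p)=K^{ft}(p)-K^{ft}(2p)$. Let $H$ be $K$ or $L$, and let $w$ be the corresponding function in (2.1). By $(B_1)$ and Plancherel's identity,
$$\|w\|_\infty\le C,\qquad\|w\|_2^2\le Ch.$$
Write $w(Z_i)-\mathbb Ew(Z_i)=h^\kappa V_i^X+V_i^U$, where
$$V_i^X=H(\xi_i/h)-\mathbb EH(\xi_i/h),\qquad V_i^U=w(Z_i)-h^\kappa H(\xi_i/h).$$
Both sequences are bounded. By (2.2), $V_i^U$ has mean zero given the whole path $\xi$. Hence the two sequences are uncorrelated.

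Let $\mathcal G_i^X=\sigma(\xi_j,j\le i)$ and $\mathcal G_i^U=\sigma(\xi)\vee\sigma(\varepsilon_j,j\le i)$. Let $(V,\mathcal G,c)$ refer to either process, and let $T$ be a finite sum of variables $V_j$ with $j\ge i+k$. Apply (6.1) with $W$ the sign of the conditional expectation, working conditionally on $\xi$ in the case of $U$. This gives
$$\mathbb E|\mathbb E(V_{i+k}\mid\mathcal G_i)|\le Cc_k,\qquad \mathbb E|\mathbb E(T\mid\mathcal G_i)|\le6c_k^{1/2}\|T\|_2.\tag{6.2}$$
In particular, $|\mathbb EV_0V_k|\le Cc_k$.

Cut $\{1,\dots,m\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $T_l$ be the sum of the $V_i$ over the $l$th block, and put $T_l'=\mathbb E(T_l\mid\mathcal G_{(l-2)q})$. The variables $T_l-T_l'$ are martingale differences along even $l$ and along odd $l$. Therefore
$$\mathbb E\Big|\sum_{i=1}^mV_i\Big|\le\Big(2\sum_l\mathbb ET_l^2\Big)^{1/2}+\sum_l\mathbb E|T_l'|,\qquad \sum_l\mathbb E|T_l'|\le Cmc_q.\tag{6.3}$$

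### 6.1. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* A density in $\mathcal F$ has bounded oscillation on $[x/r,rx]$ and integral at most one there. It is therefore uniformly bounded on that interval, and the Hölder norm of $f$ on $I$ is at most $C$.

Let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $l$. The kernel $K$ is a Schwartz function with integral one and all higher moments zero. By (2.2),
$$x\big(\mathbb E\widehat f_h(x)-f_X(x)\big)=\int h^{-1}K(t/h)\big(f(t)-f_0(t)\big)\,dt.$$
On $I$ we have $|f-f_0|\le C|t|^s$. The integral outside $I$ is $O(h^s)$ because $K$ decays rapidly and $\int f=1$. This proves the first claim. The second follows from it and from $f_X(x)\le C$. ∎

For a function $F(\xi,\varepsilon)$ of the two paths, put $[F]=\sup_e(\mathbb E|F(\xi,e)|^2)^{1/2}$, where $e$ ranges over deterministic error paths.

**Lemma 6.1.** *Let $F$ and $G$ be bounded. Suppose that $F$ involves only errors with indices at most $i$, that $G$ involves only errors with indices at least $i+k$, and that $\mathbb E(G\mid\xi)=0$. Then $|\mathbb EFG|\le C\alpha_U(k)[F][G]$, with an absolute constant $C$.*

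*Proof.* It suffices to treat real functions. Regard $F(\cdot,\varepsilon)$ and $G(\cdot,\varepsilon)$ as random elements of the separable Hilbert space $L^2(\text{law of }\xi)$. Their norms are at most $[F]$ and $[G]$, and the second is centred. By approximation, it suffices to bound $\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle$ when they take finitely many values $F_u,G_v$ on events $E_u,E'_v$.

This quantity equals $\sum m_{uv}\langle F_u,G_v\rangle$, where $m_{uv}=\mathbb P(E_u\cap E'_v)-\mathbb P(E_u)\mathbb P(E'_v)$. Grothendieck's inequality [19] bounds it in absolute value by
$$2[F][G]\sup_{|s_u|,|t_v|\le1}\Big|\sum m_{uv}s_ut_v\Big|.$$
By (6.1), the supremum is at most $4\alpha_U(k)$. ∎

*Proof of Theorem 3.2.* Since $\|f\|_\infty\le M$, we have $[V_i^U]^2\le2M(\|w\|_2^2+h^{1+2\kappa}\|H\|_2^2)$. Together with Lemma 6.1, this gives
$$[V_i^U]\le C\sqrt h,\qquad|\mathbb EV_0^UV_k^U|\le Ch\,\alpha_U(k)\quad(k\ge1).\tag{6.4}$$
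The quantity to be bounded is $(xnh^{1+\kappa})^{-2}\mathbb E(\sum_{i=1}^nV_i^U)^2$. Summing the covariances completes the proof. ∎

### 6.2. Proof of Theorem 3.3

**Step 1: a bound for short sums.** Consider first $\mathcal P_1$ and $\mathcal P_2$. By $(B_1)$ and $(B_2)$, the $k$th derivative of $1/g^{mt}$ is $O((1+|p|)^{\kappa-k})$. Hence $h^\kappa L^{ft}(p)/g^{mt}(p/h)$, which is supported in $1/2\le|p|\le2$, has two derivatives bounded uniformly in $h$. Integration by parts gives
$$|w(z)|\le C(1+|z|/h)^{-2}.$$
The same bound holds for $j=0$, where $h=1$ and $H=K$.

By (2.3) and the bound for $f$ on $I$, the density $f*\gamma$ is at most $C$ on $\frac12I$. Outside $\frac12I$ we have $|w|\le Ch^2$. Thus
$$\mathbb Ew(Z_0)^2\le Ch,\qquad\text{and in }\mathcal P_2,\quad\mathbb E|w(Z_0)w(Z_k)|\le Ch^2\quad(k\ge1).\tag{6.5}$$

Let $T^X,T^U$ be the sums of $V_i^X,V_i^U$ over $\ell$ consecutive indices. Orthogonality and (6.5) give
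$$h^{2\kappa}\mathbb E(T^X)^2+\mathbb E(T^U)^2\le C(\ell h+\ell^2h^{\mu_U}).$$
Also $\mathbb E(T^X)^2\le C\ell^2h$ in all three models, because $\mathbb EH(\xi_0/h)^2\le Ch$. For either process, therefore,
$$\mathbb ET^2\le C(\ell v+\ell^2h^\mu),\qquad v=h^{2\nu-2\sigma-1}\ge h^\mu.\tag{6.6}$$
For the process $X$, this holds in $\mathcal P_3$ too.

The variable $x(\widehat d_j-\mathbb E\widehat d_j)$ is the sum, over the two processes, of $h^{s-\nu}m^{-1}\sum_{i\le m}V_i$. With $u=h/h_*$, it suffices to prove
$$\mathbb E\Big|\sum_{i=1}^mV_i\Big|\le Cmh^\nu u^{-s-\beta}.\tag{6.7}$$
For $U$ in $\mathcal P_3$, (6.4) bounds the left side by $C\sqrt{mh}\le Cmh^\nu u^{-\sigma-1/2}$, which is enough. Steps 2 and 3 treat the remaining cases.

**Step 2: the case $\nu\ge\mu$.** Take
$$q=1+\#\{k:c_k\ge h_*^\nu\},\qquad\ell_0=1+\#\{k<q:c_k\ge h^\mu\}.$$
Split a block of length $\ell\le q$ into pieces of length $\ell_0$, the last possibly shorter. By (6.6) and the Cauchy–Schwarz inequality, equal or adjacent pieces contribute at most $C\ell(v+\ell_0h^\mu)$ to the variance. The other pairs contribute at most $C\ell\sum_{\ell_0<k<q}c_k$. Hence
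$$\mathbb ET^2\le C\ell\Big(v+\sum_{k<q}\min(h^\mu,c_k)\Big)\le C\ell h^{2\nu}u^{-2s-2\beta}N(h_*).$$
The last step uses $\min(h^\mu,c_k)\le u^\mu\min(h_*^\mu,c_k)$ and (3.1). Since $N(h_*)\le10m$ and $c_q<h^\nu u^{-\nu}$, (6.3) yields (6.7).

**Step 3: the case $\nu<\mu$.** Here $\nu=\sigma+\mu/2$ and $v=h^{\mu-1}$. Take
$$q=\lceil1/h_*\rceil+\#\{k:c_k\ge h_*^{2\sigma}\}.$$
Then $c_q<h_*^{2\sigma}$ and $q\le2h_*^{2\sigma}N(h_*)\le20mh_*^{2\sigma}$. There are at most $Cm/q$ blocks, and (6.6) gives $\mathbb ET_l^2\le Cq^2h^\mu$. By (6.3) and the second bound in (6.2),
$$\mathbb E\Big|\sum_{i=1}^mV_i\Big|\le C(mqh^\mu)^{1/2}+Cmc_q^{1/2}h^{\mu/2}\le Cmh_*^\sigma h^{\mu/2}=Cmh^\nu u^{-\sigma}.$$
This proves (6.7). ∎

### 6.3. Proof of Theorem 4.1

Take $H=K$. The statistic equals $x^{-1}(nh)^{-1/2}\sum_{j\le n}(h^\kappa V_j^X+V_j)$. Since $|\mathbb EV_0^XV_k^X|\le C\min(h,\alpha_X(k))$, (6.3) and (4.1) show that the first part tends to zero in $L^1$. The sequence $v_n$ is bounded by (6.4), and each $v_n$ is a limit of normalized variances.

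Fix $t$ and put $\lambda=t/(x\sqrt{nh})$, so that $\lambda\to0$. Let $e_j=\exp(i\lambda(V_1+\dots+V_j))$, with $e_j=1$ for $j\le0$. Then $[e_j-e_{j-1}]\le C|\lambda|\sqrt h$.

**Step 1.** We show that, for fixed $k\ge0$ and uniformly in $j$,
$$\mathbb E(V_jV_{j-k}e_{j-k-1})=\mathbb E(V_0V_k)\,\mathbb Ee_{j-k-1}+o(h).\tag{6.8}$$
Put $\Gamma=\mathbb E(V_jV_{j-k}\mid\xi)$ and $G=V_jV_{j-k}-\Gamma$. Then $[G]\le C\sqrt h$. Write $e_{j-k-1}-1$ as the sum of its increments and apply Lemma 6.1 to each. This gives
$$|\mathbb EGe_{j-k-1}|\le C|\lambda|h\sum_l\alpha_U(l)=o(h).$$

Next, $|\Gamma|\le\varphi(\xi_j)+\varphi(\xi_{j-k})$, where $\varphi(y)=\int w(y+z)^2\gamma(z)\,dz$. The part of this integral where $\gamma\le D$ is at most $CDh$. The remaining part, evaluated at $\xi_j$, has mean at most $Ch\int_{\{\gamma>D\}}\gamma$.

Hence, for each $\eta>0$, we can write $\Gamma=\Gamma'+\Gamma''$ with $|\Gamma'|\le C_\eta h$ and $\mathbb E|\Gamma''|\le\eta h$. Both parts are functions of $(\xi_{j-k},\xi_j)$. Replace $e_{j-k-1}$ by $e_{j-k-l}$ and apply (6.1) conditionally on the errors. We obtain
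$$|\mathbb E(\Gamma-\mathbb E\Gamma)e_{j-k-1}|\le2\eta h+CC_\eta h\big(l|\lambda|+\alpha_X(l)\big).$$
Letting $n\to\infty$, then $l\to\infty$, then $\eta\to0$ proves (6.8).

**Step 2.** Taylor's formula gives
$$\mathbb E(e_j-e_{j-1})=i\lambda\sum_{k=1}^{j-1}\mathbb EV_j(e_{j-k}-e_{j-k-1})-\frac{\lambda^2}2\mathbb EV_j^2e_{j-1}+O(|\lambda|^3h).$$
Fix $k_0$. By Lemma 6.1, the terms with $k>k_0$ contribute $O(n^{-1}\sum_{k>k_0}\alpha_U(k))$. For $k\le k_0<j$, the $k$th expectation equals $i\lambda\mathbb EV_jV_{j-k}e_{j-k-1}+O(\lambda^2h)$. Use (6.8), (6.4) and $|e_{j-k-1}-e_{j-1}|\le Ck|\lambda|$. Uniformly in $j>k_0$, we get
$$\mathbb Ee_j=\Big(1-\frac{t^2v_n}{2n}\Big)\mathbb Ee_{j-1}+\frac1n\Big\{O\Big(\sum_{k>k_0}\alpha_U(k)\Big)+o(1)\Big\}.$$
Since $\mathbb Ee_{k_0}\to1$, iterating and then letting $k_0\to\infty$ gives $\mathbb Ee_n-e^{-t^2v_n/2}\to0$.

**Step 3.** Suppose that the pair densities are locally bounded. For fixed $k\ge0$,
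$$\mathbb EV_0V_k=\mathbb Ew(Z_0)w(Z_k)+O(h^{1+2\kappa}).$$
The functions $w/\sqrt h$ are bounded in $L^2$, and their Fourier transforms tend to zero locally uniformly. They therefore tend weakly to zero. For $k\ge1$, any fixed square $[-D,D]^2$ thus contributes $o(h)$ to $\mathbb Ew(Z_0)w(Z_k)$.

By the Cauchy–Schwarz inequality, the complement contributes at most $Ch\sup_{|z|>D}(f*\gamma)(z)^{1/2}$. This supremum tends to zero as $D\to\infty$, because $f*\gamma$ is integrable and uniformly continuous. Dominated convergence, justified by (6.4), gives the first formula for $v_n$.

Under $(B_2)$, one integration by parts in (2.1) gives $|w(z)|\le Ch/|z|$. The mass of $w^2/h$ therefore concentrates at $0$. Since $(f*\gamma)(0)=xf_Y(x)$, Plancherel's identity gives (4.2). ∎

### 6.4. Proof of Theorem 4.2

Take $h_*=2h_n$. For large $n$, we have $N(h_*)\le n\le10m$. By Theorem 3.1, the $j$th clipped term of $\bar f$ differs from $\mathbb E\widehat d_j$ by at most
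$$\min\{|\widehat d_j-\mathbb E\widehat d_j|,\ 2A_02^{-js}\}.$$
Use Theorem 3.3 when $2^{-j}\ge h_*$, and the second bound otherwise. The bias at the last level is $O(n^{-s})$. Summing the geometric series gives
$$\mathbb E|\bar f-f_X(x)|\le Ch_n^s.$$

If the median errs by more than $t$, at least five of the nine estimators do. Three of those use pairwise nonadjacent subsamples. Independence of the processes gives $\alpha_Y\le\alpha_X+\alpha_U$ [20]. By Markov's inequality,
$$\mathbb P(|\widetilde f_n(x)-f_X(x)|>t)\le C\min(1,h_n^s/t)^3+C(a_m+b_m).$$
The error is bounded by a constant. Integrating against $2t\,dt$ up to that constant completes the proof. ∎

### 6.5. Proof of Theorem 4.3

We use Le Cam's two-point bound [21, Chapter 2]. If two members of the model have signal densities $f_\pm$ on the logarithmic scale, and sample laws $\mathbb P_\pm$, then
$$R_n(\mathcal P)\ge\frac{|f_+(0)-f_-(0)|^2}{8x^2}\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{6.9}$$

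**Random intervals.** Take finitely many weights $\pi_\ell\ge0$ with $\sum\pi_\ell\le1/2$. Independently at each $i\in\mathbb Z$, start an interval $[i,i+\ell)$ with probability $\pi_\ell/\ell$ for each $\ell\ge1$, and no interval with the remaining probability. Under hypothesis $\pm$, give each interval of length $\ell$ an independent sign with mean $\pm t_\ell$.

Let $S_j$ be the sign of the latest-starting interval containing $j$, and let $S_j=0$ if there is none. The probability $P=\mathbb P(S_j\ne0)$ is the same under both hypotheses, and $P\le\sum\pi_\ell$.

Say that a process is *driven by $S$* if, given $S$, its terms are independent and the law of the $j$th term is determined by $S_j$. Such a process is stationary, and
$$\alpha(k)\le\sum_{\ell>k}\pi_\ell.\tag{6.10}$$
To see this, delete all intervals starting at times $i\le0$. The resulting process from time $k$ onward is independent of the original past. It differs from the original with probability at most $\sum_\ell(\ell-k)_+\pi_\ell/\ell$.

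**Lemma 6.2.** *Let $0<\delta\le\bar p\le1$ and $0<\eta\le1/4$. Suppose that $n\le\delta^{-2}\Sigma$, where $\Sigma=\sum_{k:\,c_k\ge\delta}\min(\bar p,c_k)$. The weights and signs can be chosen so that:*

* *$P\le\eta\bar p$, and every process driven by $S$ satisfies $\alpha(k)\le c_k$;*
* *$\mathbb E_\pm S_0=\pm d$, where $d=\eta\delta/4$;*
* *the two laws of $(S_1,\dots,S_n)$ are within total variation $1/2$.*

*Proof.* Let $q=\#\{k:c_k\ge\delta\}$, and define the weights by
$$\sum_{\ell\ge k}\pi_\ell=\eta\min(\bar p,c_k)\mathbf 1_{\{k\le q\}}.$$
The first claim follows from (6.10). Also $\sum\ell\pi_\ell=\eta\Sigma$ and $\Sigma\ge q\delta$.

For $\ell\le q$, put $t_\ell=\vartheta\ell\delta/\Sigma\le\vartheta$. The latest interval containing $0$ has length $\ell$ with probability at least $\pi_\ell(1-\sum_k\pi_k)\ge\pi_\ell/2$. Thus $\mathbb E_+S_0$ is linear in $\vartheta$ and at least $\vartheta\eta\delta/2$. Some $\vartheta\le1/2$ makes it equal to $d$.

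Signs with means $t$ and $-t$, where $t\le1/2$, have Kullback divergence at most $4t^2$. The expected number of intervals of length $\ell$ meeting $\{1,\dots,n\}$ is at most $(n/\ell+1)\pi_\ell$. Even if all these intervals and their signs are revealed, the divergence is at most
$$4\sum_\ell(n/\ell+1)\pi_\ell t_\ell^2\le\eta n\delta^2/\Sigma+\eta\le2\eta.$$
Pinsker's inequality gives the last claim. ∎

**Common notation.** Let $h=\frac12\,3^{-1/(2s)}h_n$. By (3.3), $N(h)>3n$, so one of its three terms exceeds $n$. Steps 1–3 below treat these three cases. We choose a large integer $Q$, then a large $D$, then a small $\eta$, and finally let $n$ be large. We assume that $\gamma>0$ on $(-\infty,0)$; the other case of $(B_3)$ is symmetric.

Let $\chi$ be a smooth density that is positive exactly on $(-1,1)$, and put $\chi_D(t)=\chi(t/D)/D$. Take $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and with vanishing moments of orders $0,\dots,\lceil\kappa\rceil+Q$. Put
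$$\psi(t)=\eta^2h^s\phi(t/h),\qquad\Psi=2\gamma*\psi.$$
By $(B_2)$, $|\partial_p^jg^{mt}(p/h)|\le Ch^\kappa|p|^{-\kappa-j}$. Moreover, $\phi^{ft}$ has a zero of order greater than $\kappa+Q$ at the origin. Fourier inversion and $Q$ integrations by parts give
$$|\Psi(z)|\le C\eta^2h^\sigma(1+|z|/h)^{-Q}.\tag{6.11}$$

A density $f$ with small enough Hölder norm on $I$ corresponds to a member of $\mathcal F$. The Hölder norms of $\chi_D$ and $\psi$ are $O(1/D)$ and $O(\eta^2)$, so all signal densities below are admissible. Those in Steps 1, 2 and 4 also satisfy the bound in $\mathcal P_3$.

To check membership in $\mathcal P_2$, we use the following observation. Suppose that, given $S$, the $Z_j$ are independent, with densities on $I$ at most $M_0$ when $S_j=0$ and at most $M_1$ otherwise. By the Cauchy–Schwarz inequality, all pair densities on $I^2$ are then at most
$$M_0^2+PM_1^2.\tag{6.12}$$
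It suffices to make this quantity small.

In Steps 2 and 3, apply Lemma 6.2 with
$$\rho=h^{(\mu-\nu)_+},\qquad\delta=h^\nu/\rho,\qquad\bar p=h^\mu/\rho^2.$$
Then $\delta\le\bar p\le1$, $\bar p\rho\le h$, and $\delta^{-2}\Sigma$ equals (3.2). In each of these steps we construct a function $\Lambda$ with
$$\|\Lambda\|_1\le C\eta^2h^\nu,\qquad\|\Lambda\|_\infty\le C\eta^2h^{\nu-1}.\tag{6.13}$$
For small $\eta$, this gives $\|\Lambda\|_1\le d$. Let $\Lambda^\pm$ be its positive and negative parts, and let $\lambda_0$ be a translate of $\chi$. The functions
$$\lambda_{\pm1}=\Lambda^\pm/d+(1-\|\Lambda^\pm\|_1/d)\lambda_0$$
are densities, and
$$d(\lambda_1-\lambda_{-1})=\Lambda-\Big(\int\Lambda\Big)\lambda_0,\qquad\|\lambda_{\pm1}\|_\infty\le C(\rho/h+1),\qquad P\|\lambda_{\pm1}\|_\infty\le C\eta.\tag{6.14}$$

**Step 1: $n<h^{-2\sigma-1}$.** Take both processes i.i.d., with $f_\pm=\chi_D\pm\psi$. The density $\chi_D*\gamma$ is bounded away from zero on $[-1,1]$. By (6.11), the squared Hellinger distance between the two laws of $Z_0$ is at most
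$$C_D\int_{-1}^1\Psi^2+\int_{|z|>1}|\Psi|\le C_D\eta^4h^{2\sigma+1}+Ch^Q.$$
For $Q>2\sigma+1$ and small $\eta$, the sample laws are within total variation $1/2$. The pair densities are $O(D^{-2})$.

**Step 2: $n<N_X(h)$.** Take i.i.d. errors, $\Lambda=2\psi$ and $\lambda_0=\chi$. Let the signal be driven by $S$. It has density $\lambda_{S_j}$ when $S_j\ne0$, and otherwise density
$$\frac{\chi_D-P(\lambda_1+\lambda_{-1})/2}{1-P}.$$
This function is nonnegative by (6.14), since $\lambda_{\pm1}$ are supported in $[-1,1]$. The marginals are $f_\pm=\chi_D\pm\psi$. The law of the sample given $S$ does not depend on the hypothesis, so the total variation is at most $1/2$.

Esseen's concentration inequality [22] and $(B_2)$ give
$$\sup_z\int_{z-h}^{z+h}\gamma\le Ch\int_{|p|\le1/h}|g^{mt}(p)|\,dp\le Ch^\beta.$$
Since $\Lambda$ is supported in $[-h,h]$, we get $M_1\le C(\rho h^{\beta-1}+1)$. Also $M_0\le C/D$. In $\mathcal P_2$ we have $\bar p\rho^2=h^{2-2\beta}$, so (6.12) is $O(D^{-2}+\eta)$.

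**Step 3: $n<N_U(h)$.** The polynomial bound on $b_k$ gives $n\le Ch^{-Q_0}$, where $Q_0$ does not depend on $Q$. Take $Q>Q_0$.

Let $\Delta_t$ be the unit mass at $t$, and put $\tau=h^{s/2}$. For small $h$, the following are probability measures:
$$F_\pm=(1-\tau)\Delta_D+\tau\chi\pm\psi,\qquad G_\pm=\Delta_{-D}*F_\pm,\qquad\Theta=F_+*G_-=F_-*G_+.$$
The atom at $D$ will be smoothed at the end of this step. The signed measure $\mathcal E=\Delta_0-G_+*G_-$ has total variation norm at most $4\tau$ and is supported in $[-2D-2,0]$. Fix an integer $k_0\ge2Q/s$, and define
$$\Lambda=\Delta_{-D}*\sum_{k=0}^{k_0-1}\mathcal E^{*k}*(\Psi\mathbf 1_{[-1,1]}),\qquad\lambda_0=\chi(\cdot+D).$$
By (6.11), $\Lambda$ satisfies (6.13). Telescoping gives $\Theta*\Lambda=(\Delta_0-\mathcal E^{*k_0})*(\Psi\mathbf 1_{[-1,1]})$. Since $\int\Psi=0$, it follows that
$$\|\Theta*\Lambda-\Psi\|_1\le Ch^Q,\qquad\Big|\int\Lambda\Big|\le Ch^Q.\tag{6.15}$$

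Put $\bar\lambda_\pm=\frac12(P\pm d)\lambda_1+\frac12(P\mp d)\lambda_{-1}$. The functions $G_\mp*\bar\lambda_\pm$ are at most $C\eta$. They are supported in a compact subset of $(-\infty,0)$ that depends on neither $h$ nor $\eta$. Hence they are at most $\gamma$ when $\eta$ is small.

Under hypothesis $\pm$, let the $\xi_j$ be i.i.d. with law $F_\pm$. Independently, let the errors be driven by $S$, with density
$$G_\mp*\lambda_{S_j}\quad\text{if }S_j\ne0,\qquad\frac{\gamma-G_\mp*\bar\lambda_\pm}{1-P}\quad\text{if }S_j=0.$$
Their marginal density is exactly $\gamma$ under both hypotheses.

Given $S$, the $Z_j$ are independent. If $S_j\ne0$, the density of $Z_j$ is $\Theta*\lambda_{S_j}$ under both hypotheses. If $S_j=0$, it is $(F_\pm*\gamma-\Theta*\bar\lambda_\pm)/(1-P)$. By (6.14), the two numerators differ by
$$\Psi-\Theta*\Lambda+\Big(\int\Lambda\Big)\Theta*\lambda_0.$$
This has $L^1$ norm $O(h^Q)$ by (6.15). The sample laws are therefore within total variation $1/2+Cnh^Q\le2/3$.

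Now replace $\Delta_D$, in the law of the signal only, by a smooth density supported close to $D$. Translation is continuous in $L^1$, and only finitely many conditional error densities occur. For each $n$, a sufficiently narrow choice therefore keeps the total variation below $3/4$. If $D>\ln r+2$, the signal densities equal $\tau\chi\pm\psi$ on $I$, so they are admissible.

Finally, (2.3) gives $M_0\le C/(D-\ln r-1)+C\tau$, and (6.14) gives $M_1\le C(\rho/h+1)$. In $\mathcal P_2$ we have $\bar p\rho^2=h^2$, so $PM_1^2\le C\eta$ and (6.12) is small.

In each of Steps 1–3, $f_+(0)-f_-(0)=2\eta^2h^s$. Hence (6.9) gives $R_n(\mathcal P)\ge C^{-1}h_n^{2s}$.

**Step 4: the terms $a_{2n}$ and $b_{2n}$.** Use the single weight $\pi_{2n}=\eta c_{2n}$, with symmetric signs. By (6.10), the mixing constraint holds. The event that $S_1,\dots,S_n$ are all nonzero has probability at least
$$1-\Big(1-\frac{\pi_{2n}}{2n}\Big)^n\ge\frac{\pi_{2n}}4.$$
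Put $\chi^+=\chi_D$ and $\chi^-=\chi_{2D}$.

For $c=a$, take i.i.d. errors. Let the signal be driven by $S$, with density $\chi_D$ if $S_j\ne0$ and $\chi^\pm$ otherwise.

For $c=b$, take an i.i.d. signal with density $\chi^\pm$. Let the errors be driven by $S$, with density $\chi^\mp(\cdot+3D)$ if $S_j\ne0$ and $(\gamma-P\chi^\mp(\cdot+3D))/(1-P)$ otherwise. The latter is nonnegative for small $\eta$.

In both cases, the sample has the same conditional law under the two hypotheses on the event above. The values $f_\pm(0)$ differ by at least $\chi(0)/(4D)$, and $M_0,M_1=O(1/D)$. Thus (6.9) gives $R_n(\mathcal P)\ge C^{-1}c_{2n}$. ∎

For the last assertion of Remark 4.6, note that all signal laws above are supported in a fixed compact set. So are the error laws given $S_j\ne0$ when the errors are driven by $S$. Every other conditional error density is at most $2\gamma$. If $g$ is bounded, the conditional densities of $Y_j$ are therefore at most $C$ when $S_j=0$, and at most $C(1+M_1)$ otherwise, on all of $\mathbb R_+$. The argument for (6.12) then bounds the pair densities globally.

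### 6.6. Proofs of Corollaries 4.4 and 4.5

By Theorems 4.2 and 4.3 and the monotonicity of $N$, we have $R_n(\mathcal P)=O(r_n)$ if and only if
$$a_k+b_k=O(k^{-2s/(1+2\sigma)})\qquad\text{and}\qquad N_X(h)+N_U(h)=O(h^{-2\sigma-1}).$$
For necessity, Step 4 gives the first condition, which supplies the polynomial decay needed in Theorem 4.3. We examine the second condition for each process.

* If $\nu<\mu$, then (3.2) equals $h^{-2\sigma}\#\{k:c_k\ge h^{2\sigma}\}$. The condition is $c_k=O(k^{-2\sigma})$.
* If $\nu\ge\mu>1$, then $2\nu-\mu=2\sigma$, and the sum in (3.2) must be $O(h^{\mu-1})$. This forces $\#\{k:c_k\ge h^\mu\}=O(1/h)$, that is, $c_k=O(k^{-\mu})$. Summation gives the converse.
* For $X$ with $\kappa>1/2$, the sum must be $O(h^{1-2\kappa})$. Each term is at least $h^{s+1}$, so their number is $O(h^{-s-2\kappa})$. This means $a_k=O(k^{-(s+1)/(s+2\kappa)})$. Summation again gives the converse.
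* For $X$ with $\kappa=1/2$, the sum must be bounded. This implies $a_k=O(1/k)$.
* For $U$ in $\mathcal P_1$, $h^{2\sigma+1}N_U(h)$ increases to $\#\{k:b_k>0\}$ as $h\downarrow0$.

Combining these cases with the first condition proves Corollary 4.4.

If $c_k\asymp k^{-\theta}$, the sum in (3.2) has of order $h^{-\omega/\theta}$ terms. Splitting it at $k\asymp h^{-\mu/\theta}$ shows that (3.2) has order $h^{-\zeta}$. There is an extra factor $\ln(1/h)$ exactly when $\theta=1$ and $\nu>\mu$. Solving $N(h)\asymp n$ and applying Theorems 4.2 and 4.3 proves Corollary 4.5. ∎
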